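# (In-)Equivalence of Restricted Trace and Canonical Ensembles when $(\log n)^{1/2+o(1)}$ Eigenvalues Are Missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-point correlation function of the restricted trace ensemble (RTE) of Hermitian $n\times n$ matrices with a monomial potential $V(M)=gM^{2p}$ is compared with that of the unconstrained model having the same mean value of ${\rm Tr}\,V$. Both are normalised to probability distributions, and $k$ may be as large as $n$. We prove that their total variation distance tends to zero if $n-k\ge\sqrt{\log n}\,(\log\log n)^{21}$. It tends to one if $n-k\le\lambda\sqrt{\log n}$ with a fixed $\lambda<\sqrt\pi$. The window between these two ranges is left open. Thus the loss of very few randomly chosen eigenvalues hides the constraint from every statistical test, whereas for independent coordinates a positive fraction of the variables already feels it.

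## 1 Introduction

A matrix model can be confined by a Boltzmann weight, $\mathcal P(M)\sim\exp[-n{\rm Tr}\,V(M)]$, or by a constraint, $\mathcal P_\delta(M)\sim\delta(A^2-\frac1n{\rm Tr}\,V(M))$. The second choice is the restricted trace ensemble (RTE). It goes back to Rosenzweig and Bronk for quadratic $V$ (see [1]) and was extended to polynomial potentials in [2]. The two models are the canonical and micro-canonical versions of one gas, and one would like to know which observations tell them apart.

Akemann and Vernizzi [3] found that the connected resolvents differ. For monomial potentials they also related the $k$-point functions of the two models at finite $n$, and concluded that for fixed $k$ both obey the sine law. Rigorous local limit theorems for quadratic $V$, again with fixed $k$, are given in [4, 5]. At the other extreme, $k=n$, the two correlation functions are mutually singular. We ask at which $k$ the constraint becomes visible. We have not found this question in the literature.

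Fix an integer $p\ge1$, let $M$ be Hermitian and $V(x)=gx^{2p}$, and put $A^2=1/2p$, so that the mean values of ${\rm Tr}\,V$ agree. Let $S$ be a uniformly chosen set of $k$ eigenvalues. Its law is the normalised $k$-point function without contact terms. Write $d_n(k)\in[0,1]$ for the total variation distance between the laws of $S$ in the two ensembles. We will prove that

$$
\lim_{n\to\infty}d_n(k)=\begin{cases}0&\text{if }\ n-k\ge\sqrt{\log n}\,(\log\log n)^{21},\\[2pt] 1&\text{if }\ n-k\le\lambda\sqrt{\log n},\ \ \lambda<\sqrt\pi\ \text{ fixed}.\end{cases}\tag{1.1}
$$

For comparison, $k$ coordinates of a uniform point on a sphere in $\mathbb R^n$ are close in total variation to independent Gaussians only if $k=o(n)$ [6].

The following picture guides the proof. Given all other eigenvalues, the remaining one has a density proportional to the weight times the square of their characteristic polynomial. Powers of characteristic polynomials are related to multiplicative chaos [7, 8], and the square is the critical power. Most eigenvalues are therefore pinned by the others. A fraction of order $(\log n)^{-1/2}$, the Seneta–Heyde factor of [9], can move a macroscopic distance. The main work is to show that these few mobile eigenvalues screen ${\rm Tr}\,V$ completely, and do so at arbitrarily fine resolution.

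Randomly incomplete spectra were studied in [10], and their conditional laws in [11]. Our Gaussian approximation combines loop equations with Stein's method, in the spirit of [12, 13], and uses Kahane's interpolation [14]. The second moment computation with a barrier adapts a standard method for branching random walks and critical chaos [9].

The paper has three main parts. In section 2 we show that polynomial traces decouple from $S$ once $n-k\gg\sqrt{\log n}$. Section 3 treats the $\delta$-function and proves the first line of (1.1). Section 4 proves the second line by an entropy count. Two technical computations are placed in the appendices.

## 2 The macroscopic scale: screening

We first fix the notation and collect the known results that we use. A change of $g$ dilates both ensembles, so we choose $g$ such that the limiting spectrum is $[-1,1]$. The planar resolvent and the density are then

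$$
G_0(z)=\tfrac12\big(V'(z)-\mathcal M(z)\sqrt{z^2-1}\big),\qquad \rho(x)=\tfrac1{2\pi}\mathcal M(x)\sqrt{1-x^2}.
$$

Here $\mathcal M$ is the polynomial part of $V'\phi$, with $\phi(z)=(z^2-1)^{-1/2}$. It is even, has degree $2p-2$, and is positive on $\mathbb R$.

Put $w=e^{-nV}$ and $L=\log n$. For $N=n-1,n,n+1$, let $E_N$ be the average over sets $X$ of $N$ points with density $\Delta(X)^2\prod w(x)/Z_N$. Here $Z_N=N!\,h_0\cdots h_{N-1}$, and the $h_j$ are the squared norms of the monic orthogonal polynomials of $w$. We write

$$
P_X(y)=\prod_{x\in X}(y-x),\qquad T=\sum_{x\in X}V(x),\qquad \sigma_X=\sum_{x\in X}\delta_x-n\rho\,dx .
$$

The set $S$ is a uniform $k$-subset of $X$. For $N=n$ the hidden set $H=X\setminus S$ has $m=n-k$ points. The constants $C,c>0$ change from line to line. They depend neither on $n$ nor on the scales and frequencies introduced below.

For $N=n\pm1$ the model is the standard one dilated by $1+O(1/n)$, so the following facts hold for all three values of $N$.

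* **(F1)** For every $D$ we have $\sup_x|\sigma_X(-\infty,x]|\le L^2$ with probability $1-O(n^{-D})$. Also $X\subset[-2,2]$ with probability $1-O(e^{-c\sqrt n})$ [15, Corollaries 1.5 and 1.6].
* **(F2)** The mean density of $X$ is $n\rho+O(1)$, uniformly on compact subsets of $(-1,1)$, and $h_n/h_{n-1}=\frac14+O(1/n)$ [16].
* **(F3)** The process $X$ is determinantal, with the Christoffel–Darboux projection kernel $K$. Hence ${\rm Var}\sum f(x)=\frac12\iint|f(x)-f(y)|^2K(x,y)^2$. The number of points in a Borel set is distributed as a sum of independent Bernoulli variables [17]. Increasing functions of the configurations in disjoint sets have non-positive covariance [18].

Call $X$ *regular* if $X\subset[-2,2]$ and $|\sigma_X(-\infty,x]|\le L^5$ for all $x$. By (F1) the counting function has variance $O(L^4)$. Apply Bernstein's inequality on a grid of $O(n)$ points. It shows that $X$ is regular, and stays so after deleting any one or two points, outside an event of probability $O(e^{-cL^5})$. Events of this size are called *negligible*.

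Let $X$ be regular, let $f=P_X^2w$, and let $I\subset[-2,2]$ be an interval of length $1/(nL^5)$. Then, for every real $y$,

$$
\sup_I\big(f+|f'|/n\big)\le nL^C\!\int_If,\qquad \int_If\le n^2L^C\!\int_I(y'-y)^2f(y')\,dy'.\tag{2.1}
$$

Indeed, the zeros within $1/n$ of $I$ give a polynomial factor of degree $O(L^5)$. The remaining factor has logarithmic derivative $O(nL^5)$ on $I$. Markov's inequality for polynomials now gives the first bound. The second follows because a neighbourhood of $y$ of length $1/(2nL^C)$ carries at most half of $\int_If$.

For a set $X$ of $n-1$ points put $\Lambda_X(dy)=P_X(y)^2w(y)\,dy/(nh_{n-1})$. Comparing densities gives

$$
E_{n-1}\!\int F(X,y)\,\Lambda_X(dy)=E_n\,\frac1n\sum_{y\in X}F(X\setminus y,y),\tag{2.2}
$$

$$
E_{n-1}\!\iint F(X,y,y')\,\Lambda_X(dy)\Lambda_X(dy')=\frac{h_n}{n^2h_{n-1}}E_{n+1}\sum_{y\ne y'\in X}\frac{F(X\setminus\{y,y'\},y,y')}{(y-y')^2}.\tag{2.3}
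$$

### 2.1 The Gaussian field

For ${\rm Im}\,z>0$ define

$$
u(z)=z-\sqrt{z^2-1},\qquad \ell_x(z)=\log\big(2u(z)(z-x)\big),\qquad \zeta_X(z)=\int\ell_x(z)\,\sigma_X(dx),
$$

with the branches that vanish at infinity. Adding a point $y$ to $X$ adds $\ell_y$ to $\zeta_X$. Fields are extended to the lower half plane by $f(\bar z)=\overline{f(z)}$.

The Gaussian counterpart of $\zeta_X$ is $\gamma(z)=\sum_{j\ge1}\xi_ju(z)^j/\sqrt j$, with independent real standard normal $\xi_j$. Its expectation is denoted by $\mathbb E$. A *functional* $\mathsf A(f)$ is a finite complex linear combination of values of $f$ and $\bar f$. We put

$$
\langle\mathsf A,\mathsf B\rangle=\mathbb E[\mathsf A(\gamma)\mathsf B(\gamma)],\qquad \mathcal E(\mathsf A)=\exp\big(\mathsf A-\tfrac12\langle\mathsf A,\mathsf A\rangle\big).
$$

Unless an argument is shown, functionals are evaluated at $\gamma$ under $\mathbb E$ and at $\zeta_X$ under $E_N$. With $u=u(z)$, $u'=u(z')$ and $y\in(-1,1)$,

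$$
\langle f(z),f(z')\rangle=-\log(1-uu'),\qquad \langle f(z),2{\rm Re}f(y+i0)\rangle=-\ell_y(z).\tag{2.4}
$$

For $z,z'$ in the rectangle $|{\rm Re}\,z|\le1$, $0<{\rm Im}\,z\le2$, this gives

$$
\langle2{\rm Re}f(z),2{\rm Re}f(z')\rangle=-2\log|z-\bar z'|+O(1).\tag{2.5}
$$

To see this, use $2|uu'||z-\bar z'|=|u-\bar u'||1-u\bar u'|$. In the rectangle $1-|u|\le C|{\rm Im}\,u|$, so $|1-uu'|$ and $|u-\bar u'|$ are comparable.

Away from $\pm1$, both $\langle f(z),f(z')\rangle$ and $\langle f(z),f(\bar z')\rangle+\log(-i(z-\bar z'))$ are smooth up to the real axis. In particular, all covariances there have derivatives $O(1/|z-\bar z'|)$.

A nowhere vanishing smooth function $F:\mathbb R^d\to\mathbb C$ is called *$\kappa$-tame* if $\sum_a|\partial_aF|+\sum_{a,b}|\partial_a\partial_bF|\le\kappa|F|$. We use only bounded $\kappa$, and then $|F|$ is $C\kappa$-tame. If the covariance matrices of two centred Gaussian vectors $Y,Y'$ differ entrywise by at most $\varepsilon$, then

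$$
|\mathbb EF(Y)-\mathbb EF(Y')|\le(e^{C\kappa\varepsilon}-1)\,\mathbb E|F(Y')|.\tag{2.6}
$$

Indeed, along the interpolation $\sqrt t\,Y+\sqrt{1-t}\,Y'$ of independent copies, the derivatives of $\mathbb EF$ and $\mathbb E|F|$ are $O(\kappa\varepsilon\,\mathbb E|F|)$.

Finally we set

$$
\Omega=e^{(\log L)^2},\qquad \eta_*=\Omega/n,\qquad \mathcal D=\{z:\ |{\rm Re}\,z|\le1-1/L,\ \ \eta_*\le{\rm Im}\,z\le2\}.
$$

Note that $\Omega$ exceeds every power of $L$. The following approximation is proved in Appendix A.

**Lemma 1.** *For fixed $\kappa$ we have $E_N\exp(\kappa\sup_{\mathcal D}|\zeta_X|)\le e^{CL^3}$. If $F$ is a $\kappa$-tame function of the real and imaginary parts of the field at $O(L)$ deterministic points of $\mathcal D$, then*

$$
|E_NF(\zeta_X)-\mathbb EF(\gamma)|\le C\Omega^{-1/2}\,\mathbb E|F(\gamma)| .
$$

The first bound allows us to discard negligible events in averages of such functions. We will do so without further comment.

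### 2.2 Removing and inserting one eigenvalue

Let $|G(S)|\le1$, and let $q(X,y)$ be any weight attached to the points $y$ of an $n$-point set $X$. For $m\ge1$,

$$
\Big|E_n\Big[G\,\frac1n\sum_{y\in X}q(X,y)\Big]-E_{n-1}\Big[G\!\int\! q(X\cup y,y)\,\Lambda_X(dy)\Big]\Big|\le\frac1{\sqrt m}E_n\Big(\frac1n\sum_{y\in X}|q|^2\Big)^{1/2}.\tag{2.7}
$$

Indeed, by (2.2) the second average equals $E_n[G\,\frac1m\sum_{y\in H}q(X,y)]$. Given $X$, the mean over the random sample $H$ has variance at most $\frac1{mn}\sum_X|q|^2$.

We now construct weights for which both terms on the left of (2.7) can be evaluated. Call a functional *macroscopic* if it is independent of $n$ and involves only points with $|{\rm Re}\,z|<\frac12$ and $1<{\rm Im}\,z<2$. Fix a compact interval $\mathcal I\subset(-1,1)$. Take scales $\eta_0\le\eta_1\le1$ with $\eta_*e^{(\log L)^9}\le\eta_0\le c$. For $y\in\mathcal I$ let

$$
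\mathsf A_y=\mathsf C+\sum_{r=0,1}\big(a_rf(y+i\eta_r)+a'_rf(y-i\eta_r)\big),\tag{2.8}
$$

where $\mathsf C$ is macroscopic and $a_r,a_r'$ are fixed real numbers.

Below the scale $\eta_0$ we impose a soft barrier. With $J=\lfloor\log(\eta_0/\eta_*)\rfloor$, put

$$
Y_j=2{\rm Re}\big[f(y+i\eta_0e^{-j})-f(y+i\eta_0)\big],\qquad b_y=\Big(1+\sum_{j=1}^Je^{Y_j+j^{1/4}}\Big)^{-2},
$$

$$
q_y=\mathcal E(\mathsf A_y)\,b_y/\beta_y,\qquad \beta_y=\mathbb E[\mathcal E(\mathsf A_y)b_y].
$$

Set $q(X,y)=q_y(\zeta_X)$ if $y\in\mathcal I$ and $X\setminus y$ is regular, and $q(X,y)=0$ otherwise. The two terms in (2.7) lead to

$$
Q^0(\chi)=\frac1n\sum_{y\in X}\chi(y)q(X,y),\qquad Q^1(\chi)=\int\chi(y)\,q(X\cup y,y)\,\Lambda_X(dy).
$$

For $\iota=0,1$, the variable $Q^\iota$ is defined on sets of $n-\iota$ points. The next lemma, proved in Appendix B, says that it behaves like the measure $\mathcal E(\mathsf A^\iota_y)\rho(y)\,dy$, where

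$$
\mathsf A^\iota_y=\mathsf A_y+2\iota\,{\rm Re}f(y+i\eta_0).
$$

Put $\omega(r)=r^{-1}(1+\log_+\frac1r)^2\exp[-(\log_+\frac1r)^{1/4}]$. This function is integrable at $r=0$.

**Lemma 2.** *Let $Q^\iota,Q'^\iota$ come from two families (2.8) with the same scales. Let $\chi,\chi'$ be Borel functions bounded by $1$ and supported in an interval $I\subset\mathcal I$ with $|I|\ge\eta_0$.*

*(a) We have $|\beta_y|\ge cL^{-1/2}$ and $E_n\frac1n\sum_y|q(X,y)|^2\le C\sqrt L\,\sup_y\mathbb E|\mathcal E(\mathsf A_y)|^2$.*

*(b) If $\mathsf B$ is macroscopic and $\Pi=\mathcal E(\mathsf B)\mathcal E(\mathsf A_y^\iota)$, then*

$$
E_{n-\iota}[\mathcal E(\mathsf B)Q^\iota(\chi)]=\int\chi\rho\;\mathbb E\Pi\,(1+O(\eta_0))\,dy+O\big(\Omega^{-1/9}|I|\sup_I\mathbb E|\Pi|\big).
$$

*(c) Let $\mathsf B$ be macroscopic or equal to $-2{\rm Re}f(y_0+i\eta_1)$ with $y_0\in\mathcal I$. Put $\Pi=\mathcal E(\mathsf B)\mathcal E(\mathsf A_y^\iota)\mathcal E(\mathsf A'^\iota_{y'})$. Then*

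$$
E_{n-\iota}[\mathcal E(\mathsf B)Q^\iota(\chi)Q'^\iota(\chi')]=\iint(\chi\rho)(y)\,(\chi'\rho)(y')\,(\mathbb E\Pi+\mathcal R)\,dy\,dy'+O\big(\Omega^{-1/9}|I|^2\sup_{I^2}\mathbb E|\Pi|\big).
$$

*Here, with $r=|y-y'|/\eta_0$ and a constant $C_1\ge1$,*

$$
|\mathcal R|\le C\,|\mathbb E\Pi|\,(1/r+\eta_0/\eta_1)\ \ \text{for } r>C_1,\qquad |\mathcal R|\le C\,\omega(r)\,\mathbb E|\Pi|\ \ \text{for } r\le C_1 .
$$

### 2.3 Decoupling of the traces

Assume that $m/\sqrt L\to\infty$. Fix macroscopic functionals $\mathsf C$ and $f(z)$, and put $v=u(z)$. For an angle $\theta$ let $y=\cos\theta$. Let $z_\theta$ be the one of the points $y\pm i\eta_0$ for which $u(z_\theta)\to e^{i\theta}$ as $\eta_0\to0$. With $\eta_1=1$, a small $\alpha>0$ and $a=1-\alpha$, we choose

$$
\mathsf A_\theta=\mathsf C-af(z_\theta)-\alpha f(\bar z_\theta),\qquad\text{so that}\qquad \mathsf A^1_\theta=\mathsf C+\alpha f(z_\theta)+af(\bar z_\theta).
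$$

At $\alpha=0$ these are the exponents of the usual free fermion vertex operators. The first is then holomorphic in $e^{i\theta}$ and the second in $e^{-i\theta}$. A positive $\alpha$ makes their two-point functions integrable.

The two half circles give two families (2.8). Let $Z^\iota$ be the sum of the two variables $Q^\iota(\chi)$, where $\chi\rho\,dy$ is the image of $d\theta/[2\pi(1-ve^{-i\theta})]$ restricted to $|\sin\theta|\ge\epsilon$. We claim that

$$
E_n|Z^0-\mathcal E(\mathsf C-f(z))|^2\to0,\qquad E_{n-1}|Z^1-\mathcal E(\mathsf C)|^2\to0\tag{2.9}
$$

when $n\to\infty$, $\eta_0\to0$, $\epsilon\to0$ and $\alpha\to0$, in this order.

Write $\langle\bar{\mathsf C},f(z')\rangle=\Gamma(u(z'))$. The function $\Gamma$ is holomorphic near the closed unit disc, and $\Gamma(0)=0$. We apply Lemma 2(c) with $\mathsf B=0$ to our families and their conjugates. Since $a^2+\alpha^2=1-2a\alpha\ge 2a\alpha$, we have $|\mathbb E\Pi|\le C|y-y'|^{2a\alpha-1}$ and $\mathbb E|\Pi|\le C\eta_0^{2a\alpha-1}$. Thus $\mathcal R$ contributes $O(\eta_0^{2a\alpha})$. By (2.4) and dominated convergence, the first three limits turn $E_n|Z^0|^2$ into

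$$
e^{\langle\mathsf C,\bar{\mathsf C}\rangle}\iint U(\theta)\overline{U(\theta')}\,K_\alpha(\theta-\theta')\,|1-e^{i(\theta+\theta')}|^{-2a\alpha}\,\frac{d\theta\, d\theta'}{4\pi^2},\tag{2.10}
$$

where

$$
U(\theta)=\frac{e^{-a\Gamma(e^{i\theta})-\alpha\Gamma(e^{-i\theta})}}{1-ve^{-i\theta}},\qquad K_\alpha(\theta)=(1-e^{i\theta})^{-a^2}(1-e^{-i\theta})^{-\alpha^2}.
$$

The binomial coefficients $(a^2)_l/l!$ and $(\alpha^2)_l/l!$ of the two factors of $K_\alpha$ are positive and decreasing. Gauss's summation formula gives

$$
\hat K_\alpha(0)=\frac{\Gamma_{\!E}(2a\alpha)}{\Gamma_{\!E}(1-a^2)\,\Gamma_{\!E}(1-\alpha^2)}\longrightarrow1\qquad(\alpha\to0),
$$

with $\Gamma_{\!E}$ Euler's Gamma function. By monotonicity, for $j>0$,

$$
0\le\hat K_\alpha(j)-(a^2)_j/j!\le\hat K_\alpha(0)-1,\qquad 0\le\hat K_\alpha(-j)\le\alpha^2+\hat K_\alpha(0)-1 .
$$

So $\hat K_\alpha(j)\to1_{j\ge0}$ boundedly. The last factor in (2.10) tends to $1$ in $L^1$ as a function of $\theta+\theta'$, and $U$ converges with all its derivatives. Expanding in Fourier series and using Cauchy's formula, we find that (2.10) tends to

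$$
e^{\langle\mathsf C,\bar{\mathsf C}\rangle}\sum_{j\ge0}\big|v^je^{-\Gamma(v)}\big|^2=\mathbb E|\mathcal E(\mathsf C-f(z))|^2 .
$$

For $Z^1$ the kernel is $K_\alpha(\theta'-\theta)$, and $U$ tends to $e^{\Gamma(e^{-i\theta})}/(1-ve^{-i\theta})$. Only $j=0$ survives, and the limit is $\mathbb E|\mathcal E(\mathsf C)|^2$.

Finally, let $\mathsf B$ be macroscopic. By Lemma 2(b) and Cauchy's formula, $E_n[\mathcal E(\mathsf B)Z^0]\to e^{\langle\mathsf B,\mathsf C-f(z)\rangle}$ and $E_{n-1}[\mathcal E(\mathsf B)Z^1]\to e^{\langle\mathsf B,\mathsf C\rangle}$. Expanding the squares and using Lemma 1 proves (2.9).

Now take any sequence of functions $|G(S)|\le1$. Let $\Theta_\iota(\mathsf C)$ be the limit of $E_{n-\iota}[G\,\mathcal E(\mathsf C)]$ along an arbitrary free ultrafilter. For our weights the right side of (2.7) is $O(L^{1/4}m^{-1/2})$ by Lemma 2(a), so it vanishes in the first limit. Hence (2.9) gives

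$$
\Theta_0(\mathsf C-f(z))=\Theta_1(\mathsf C).
$$

The right side does not depend on $z$. So $\Theta_0$ is invariant under the additive group generated by the differences $f(z)-f(z')$. By Lemma 1, $\Theta_0$ is continuous for the norm $\langle\mathsf C,\bar{\mathsf C}\rangle^{1/2}$. The closure of the group contains $\lim_{l\to\infty} l\,[f(z+t/l)-f(z)]=tf'(z)$ for every complex $t$. The variables $\gamma'(z)$ span a dense subspace of the complex span of the $\xi_j$. Therefore $\Theta_0$ is constant.

As $G$ and the ultrafilter were arbitrary, for every real macroscopic $\mathsf C$ we have

$$
E_n\big|E_n[e^{i\mathsf C}\,|\,S]-e^{-\langle\mathsf C,\mathsf C\rangle/2}\big|\to0 .
$$

By Runge's theorem, a real polynomial is a limit in $C^1[-2,2]$ of functions $x\mapsto\mathsf C(\ell_x)+{\rm const}$. By (F3), ${\rm Var}\sum f(x)\le{\rm Lip}(f)^2\,h_n/h_{n-1}$. So the conditional characteristic functions of centred polynomial traces are asymptotically deterministic too. These traces are tight, and we arrive at our first result.

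**Theorem 1.** *Consider the canonical ensemble with $V=gx^{2p}$, and let $(n-k)/\sqrt{\log n}\to\infty$. Let $\Phi$ be a fixed bounded continuous function of finitely many variables ${\rm Tr}\,M^j-E_n{\rm Tr}\,M^j$. Then $E_n|E_n[\Phi\,|\,S]-E_n\Phi|\to0$.*

This already covers the trace squared ensemble $\exp[-l(T-\frac n{2p}+\frac n{2l})^2]\,dM$ with fixed $l>0$. Its density relative to the canonical ensemble is proportional to $e^{-l(T-n/2p)^2}$.

## 3 The microscopic scale: equivalence

Under $E_n$ the variable $nT$ has a Gamma law of shape $n^2/2p$. Thus $T$ has mean $\tau_0=n/2p$, variance $1/2p$ and a uniformly bounded unimodal density. Let $\nu$ be its law and $\nu_S$ its conditional law given $S$. Let $R$ be the law of $S$ and $R_\tau$ its law given $T=\tau$. The RTE corresponds to $R_{\tau_0}$. Computing the distance between the joint law of $(S,T)$ and the product law in two ways gives

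$$
\bar d_n:=E_n\,d_{TV}(\nu_S,\nu)=\int d_{TV}(R_\tau,R)\,\nu(d\tau).
$$

By homogeneity, $T$ is independent of $T^{-1/2p}X$, and $R_\tau$ is the dilation of $R_{\tau_0}$ by $(\tau/\tau_0)^{1/2p}$. For $|\tau-\tau_0|\le1$ this dilation changes the Gamma law, and hence $R$, by $O(|\tau-\tau_0|)$ in total variation. So $d_{TV}(R_\tau,R)=d_n(k)+O(|\tau-\tau_0|)$. Since $\nu[\tau_0-\epsilon,\tau_0+\epsilon]\ge c\epsilon$, it follows that

$$
\bar d_n\to0\ \Longrightarrow\ d_n(k)\to0,\qquad \bar d_n\to1\ \Longrightarrow\ d_n(k)\to1 .\tag{3.1}
$$

The distance $d_n(k)$ increases with $k$. In this section we may therefore take $m=\lceil\sqrt L(\log L)^{21}\rceil$.

Let $\psi$ be a smooth even probability density supported in $[-1,1]$, and put $\psi_t(x)=e^t\psi(e^tx)$. Write $\|\cdot\|$ for the total mass norm, and

$$
D(t,t')=E_n\|\nu_S*(\psi_t-\psi_{t'})\| .
$$

Take a large fixed integer $t_0$, a large constant $C_2$, and

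$$
t_1=\lceil C_2\log L\rceil,\qquad t_2=\lfloor L-2(\log L)^9\rfloor,\qquad t_3=L+(\log L)^2 .
$$

Then

$$
2\bar d_n\le\|\nu-\nu*\psi_{t_0}\|+E_n\|(\nu-\nu_S)*\psi_{t_0}\|+\sum_{t=t_0}^{t_2-1}D(t,t+1)+D(t_2,t_3)+E_n\|\nu_S*\psi_{t_3}-\nu_S\|.\tag{3.2}
$$

The first term is $O(e^{-t_0})$. The second tends to zero by Theorem 1 and tightness. We treat the others in turn.

### 3.1 Intermediate resolution

Let $t_0\le t<t_1$, $\delta=e^{-t}$ and $\varphi=\psi_t-\psi_{t+1}$. Choose

$$
\eta_1=t^4\delta,\qquad \eta_0=t^{-5}\delta,\qquad \mathsf A_y=2{\rm Re}[f(y+i\eta_1)-f(y+i\eta_0)] .
$$

Fix a smooth $\chi$ supported in $[\frac13,\frac23]$ with $\int\chi\rho=1$.

By (2.5), $e^{\langle\mathsf A_y,\mathsf A_{y'}\rangle}\le Ct^{18}$. For $|y-y'|\ge\eta_1$ it equals $1+O(\eta_1/|y-y'|)$. Lemma 2 with $\mathsf B=0$ therefore gives

$$
E_n|Q^0(\chi)-1|^2\le Ct^{-4},\qquad E_n\frac1n\sum|q|^2\le Ct^{18}\sqrt L .
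$$

We can write $D(t,t+1)=\int E_n[G_\tau(S)\,\varphi(\tau-T)]\,d\tau$ with $|G_\tau|\le1$. Insert the factor $Q^0(\chi)$, and apply (2.7) to the weight $\chi(y)q(X,y)\varphi(\tau-T)$. Integrating over $\tau$, and shifting $\tau$ by $T$ in the term with $n-1$ points, we get

$$
D(t,t+1)\le Ct^{-2}+Ct^9L^{1/4}m^{-1/2}+\int E_{n-1}|Q^1(\chi_\tau)|\,d\tau,\qquad \chi_\tau(y)=\chi(y)\,\varphi(\tau-V(y)).
$$

The function $\chi_\tau$ vanishes unless $\tau$ lies in a bounded interval. It is $O(1/\delta)$ and is supported within $C\delta$ of some point $y_0$. Since $\int\varphi=0$, we have $\int\chi_\tau\rho=O(\delta)$.

Put $\mathsf B=-2{\rm Re}f(y_0+i\eta_1)$. By the Cauchy–Schwarz inequality and Lemma 1, every random variable $Z$ satisfies

$$
(E_{n-1}|Z|)^2\le2e^{\langle\mathsf B,\mathsf B\rangle}E_{n-1}[\mathcal E(\mathsf B)|Z|^2].\tag{3.3}
$$

Here $\mathsf A_y^1=2{\rm Re}f(y+i\eta_1)$. On the support of $\chi_\tau$ we thus have $\mathbb E\Pi=\mathbb E|\Pi|=e^{-\langle\mathsf B,\mathsf B\rangle}(1+O(\delta/\eta_1))$. Lemma 2(c) gives

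$$
\big(E_{n-1}|Q^1(\chi_\tau)|\big)^2\le C\Big(\delta^2+\frac\delta{\eta_1}+\frac{\eta_0}\delta\log\frac\delta{\eta_0}+\Omega^{-1/9}\Big)\le Ct^{-4}.
$$

Consequently

$$
\sum_{t_0\le t<t_1}D(t,t+1)\le C/t_0+C(\log L)^{10}L^{1/4}m^{-1/2}=C/t_0+o(1).\tag{3.4}
$$

### 3.2 The mobility of a single eigenvalue

Cut the line into cells of length $\eta$. For $x\in X$, let $\mu_x$ be the probability measure proportional to $P_{X\setminus x}^2w$ on the cell of $x$. It is the conditional law of $x$ given its cell and the other points. Put

$$
\hat\mu_x(s)=\int e^{isV}d\mu_x,\qquad \mathfrak m(s)=\frac1n\sum_{x\in X}\big(1-|\hat\mu_x(s)|^2\big).
$$

**Lemma 3.** *Let $\eta\ge\eta_*e^{(\log L)^9}$ and $|s|\ge1/\eta$. Under $E_n$ we have $\mathfrak m(s)\ge cL^{-1/2}$ outside an event of probability $L^C\sqrt\eta$.*

*Proof.* We may assume that $\eta$ is below a large negative power of $L$. We first bound the mean contribution of a cell $I\subset[\frac13,\frac23]$.

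Fix a large integer $l$. Call $x\in I$ *frozen* if $\int|e^{isV(y)}-e^{isV(x)}|^2\mu_x(dy)\le l^{-2}$. Given the other points, $\mu_x$ is the same for all positions $x\in I$. So the values of $e^{isV}$ at two frozen positions differ by at most $2/l$.

Divide the unit circle into $l$ equal arcs. Let $I_j$ be the set of $y\in I$ for which $e^{isV(y)}$ lies in arc $j$ or in one of its two neighbours. Then $|I_j|\le C\eta/l$, and all frozen positions lie in a single $I_j$.

Take $\eta_0=\eta_1=\eta$ and $\mathsf A_y=0$. By Lemma 2(a,b), $0\le q\le C\sqrt L$ and $E_nQ^0(1_I)\ge c\eta$. By (2.2), frozen points contribute at most $E_{n-1}\max_jQ^1(1_{I_j})$ to this mean. Apply (3.3) and Lemma 2(c) with $y_0\in I$:

$$
\Big(E_{n-1}\max_jQ^1(1_{I_j})\Big)^2\le C\sum_j\iint_{I_j^2}\omega\Big(\frac{|y-y'|}\eta\Big)dy\,dy'+Cl\,\Omega^{-1/9}\eta^2 .
$$

As $\omega$ is integrable, the sum is an arbitrarily small multiple of $\eta^2$ for large $l$, uniformly in $s$. Hence the expected number of unfrozen points in $I$ is at least $cn\eta L^{-1/2}$. The $\mu_x$-average over $x$ of the integral defining frozen points is $2(1-|\hat\mu_x(s)|^2)$. Therefore

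$$
E_n\frac1n\sum_{x\in X\cap I}\big(1-|\hat\mu_x(s)|^2\big)\ge c\,\eta L^{-1/2}.\tag{3.5}
$$

Now group the cells of $[\frac13,\frac23]$ into windows $W$ of length comparable to $\sqrt\eta$. For $x$ in a cell in the middle half of $W$, define $\mu_x^W$ by replacing the points outside $W$, in $\log P_{X\setminus x}^2$, by the measure $n\rho\,1_{W^c}$. For regular $X$ this changes the logarithmic derivative of the density by $O(L^5/\sqrt\eta)$. It thus changes the density by a factor $1+O(L^5\sqrt\eta)$.

Let $F_W$ be the minimum of $1$ and $(Cn\sqrt\eta)^{-1}\sum_x(1-|\hat\mu^W_x(s)|^2)$, summed over these $x$. It depends only on $X\cap W$. For large $C$ the truncation is inactive on regular sets, so (3.5) gives $E_nF_W\ge cL^{-1/2}$.

We use the covariance inequality that follows from negative association, as in [19]. Let $N_W=|X\cap W|$. Both $N_W\pm F_W$ are increasing, so (F3) gives ${\rm Cov}(F_W,F_{W'})\le-{\rm Cov}(N_W,N_{W'})$ for $W'\ne W$. The total number of points is fixed, so the sum of these bounds over $W'$ is at most ${\rm Var}\,N_W\le CL^4$.

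The average of the $F_W$ therefore has variance $O(L^4\sqrt\eta)$. For regular $X$, $\mathfrak m(s)$ is at least $c$ times this average, minus $CL^5\sqrt\eta$. Chebyshev's inequality finishes the proof. ∎

### 3.3 Fine resolution

Let $t_1\le t\le t_2$, $t'>t$, $\varphi=\psi_t-\psi_{t'}$ and $\eta=L^2e^{-t}$. By convexity, conditioning on more than $S$ can only increase $D(t,t')$. We condition also on the cells of the hidden points.

By regularity, these cells meet $[-2,2]$ and are at mutual distances at least $\sqrt\eta$, outside an event of probability $O(m^2\sqrt\eta)$. On their product $\Delta(H)^2$ is then constant up to a factor $1+O(m^2\sqrt\eta)$. Up to that factor the hidden points are independent, with laws proportional to $P_S^2w$ on their cells. Each of these laws agrees with the corresponding $\mu_x$ up to a factor $1+O(m\sqrt\eta)$.

Let $\nu'$ be the law of $T$ under this product measure, and put $\nu'=0$ on the exceptional event. It is supported in an interval of length $Cm\eta$, so

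$$
\|\nu'*\varphi\|^2\le Cm\eta\int|\hat\nu'(s)|^2\,|\hat\varphi(s)|^2\,ds .
$$

For $|s|\le1/\eta$ we have $|\hat\varphi(s)|\le CL^{-4}$. For $|s|\ge1/\eta$, Maclaurin's inequality for the random sample $H$ and Lemma 3 give

$$
E_n|\hat\nu'(s)|^2\le E_n(1-\mathfrak m(s))^m+Cm^2\sqrt\eta\le e^{-cm/\sqrt L}+L^C\sqrt\eta .
$$

Since $\int|\hat\varphi|^2\le Ce^{t'}$ and $m\le L$, we obtain

$$
D(t,t')\le CL^2\sqrt\eta+C\Big[L^{-7}+L^3e^{t'-t}\big(e^{-c(\log L)^{21}}+L^C\sqrt\eta\big)\Big]^{1/2}.\tag{3.6}
$$

For large $C_2$ this is $O(L^{-3})$ when $t'=t+1$, and there are at most $L$ such terms in (3.2). It also tends to zero for $(t,t')=(t_2,t_3)$, because then $t'-t\le3(\log L)^9$ and $\eta=n^{-1+o(1)}$.

For the last term of (3.2) we condition on all points but one hidden point $x$. Multiply its density by a smooth cutoff supported in $1/L\le|x|\le2$, with derivative $O(L)$, which removes an expected mass $o(1)$. If the other points are regular, (2.1) shows that the resulting density of $V(x)$ has total variation at most $nL^C$. Convolution with $\psi_{t_3}$ changes it in norm by at most $nL^Ce^{-t_3}=L^C/\Omega\to0$.

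Together with (3.4) and (3.6), this gives $\limsup\bar d_n\le C/t_0$. We let $t_0\to\infty$ and use (3.1).

**Theorem 2.** *For Hermitian matrices with $V=gx^{2p}$ and $A^2=1/2p$, we have $d_n(k)\to0$ whenever $n-k\ge\sqrt{\log n}\,(\log\log n)^{21}$.*

## 4 Fewer missing eigenvalues: inequivalence

Let $m=\lfloor\lambda\sqrt L\rfloor$ with $0<\lambda<\sqrt\pi$. We show that $\nu_S$ lives on a set of small Lebesgue measure. As for singular Bernoulli convolutions [20], the reason is that its entropy is too small for the resolution.

Let $J_*=\lfloor\log_2(1/\eta_*)\rfloor$. For a small fixed $\epsilon>0$, put $j_\epsilon=\lfloor\epsilon J_*\rfloor$ and $\eta=2^{-j_\epsilon}=n^{-\epsilon+o(1)}$. For $x\in X$ put

$$
\pi_x=\Lambda_{X\setminus x}[x-\eta,x+\eta]\big/\Lambda_{X\setminus x}(\mathbb R).
$$

The polynomials $P_{X\setminus x}$, $x\in H$, form a basis of the multiples of $P_S$ of degree below $n$. So the conditional density of the unordered hidden set, given $S$, is

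$$
\det[P_{X\setminus x}(y_j)]^2\prod_jw(y_j)\Big/\det\Big[\int P_{X\setminus x}P_{X\setminus x'}\,w\Big].
$$

By Hadamard's inequality the denominator is at most the product of its diagonal entries. The determinant in the numerator is $\pm\Delta(H)\Delta(y)\prod_j P_S(y_j)$.

With probability tending to one, the hidden points lie in $[-2,2]$ at mutual distances at least $\sqrt\eta$. On the box $|y_x-x|\le\eta$, $x\in H$, the last expression then equals $\pm(1+o(1))\prod_xP_{X\setminus x}(y_x)$. Integrating over the box gives

$$
\nu_S[T-Cm\eta,T+Cm\eta]\ge\tfrac12\prod_{x\in H}\pi_x .\tag{4.1}
$$

### 4.1 The entropy of one eigenvalue

Let $x$ be a uniformly chosen point of $X$. For $0\le j\le J_*$, let $I_j$ be the dyadic interval of length $2^{-j}$ containing $x$. Let $z_j$ lie at height $2^{-j}$ above the endpoint of $I_j$ nearer to the origin, and put $Y_j=2{\rm Re}\,\zeta_X(z_j)$. We restrict to $z_{J_*}\in\mathcal D$, which fails with probability $O(1/L)$. Then all $z_j$ lie in $\mathcal D$. By Lemma 1 and (2.5), $E_Ne^{\pm2{\rm Re}\,\zeta_X(z)}\le C/{\rm Im}\,z$ on $\mathcal D$.

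We first bound the numerator of $\pi_x$ from below. The number $e^{Y_j}$ is comparable to $g_j=4^{-j}e^{2{\rm Re}\,\zeta_{X\setminus x}(z_j)}$, which depends only on $X\setminus x$ and $I_j$. By (2.2), summing over the dyadic intervals $I$ of this length,

$$
{\rm Prob}\big(\Lambda_{X\setminus x}(I_j)\le L^{-2}g_j\big)\le L^{-2}\sum_IE_{n-1}\,g_j(I)\le CL^{-2}.
$$

So $\Lambda_{X\setminus x}(I_j)\ge cL^{-2}e^{Y_j}$ for all $j$, outside an event of probability $O(1/L)$.

For the denominator put

$$
\Xi_j=e^{-Y_j}\int_{|y-x|\le2^{1-j}}\frac{(y-x)^2}{|y-z_j|^2}\,\Lambda_{X\setminus x}(dy),
$$

where for $j=0$ we integrate over all $y$. Use (2.2), (2.3) and $|e^{\ell_y(z)}|\le2|z-y|$. They bound the mean of $\Xi_j$ by $Cn^{-2}E_{n+1}\sum_{x,y}e^{-2{\rm Re}\,\zeta_X(z_j)}$, with the same restrictions on $x$ and $y$. For regular $X$, each of the $O(2^j)$ intervals $I_j$ contributes $O(n^24^{-j})$ pairs. Hence the mean of $\Xi_j$ is $O(1)$, and $\sum_j\Xi_j\le L^2$ outside an event of probability $O(1/L)$.

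Split the line into dyadic annuli around $x$, and use (2.1) for $|y-x|\le2^{-J_*}$. This gives $\Lambda_{X\setminus x}(\mathbb R)\le\Omega^3\sum_je^{Y_j}\Xi_j$. Outside an event of probability $O(1/L)$ we conclude that

$$
-\log\pi_x\le\mathcal H(x)+C(\log L)^2,\qquad \mathcal H(x)=\log\sum_{j=0}^{J_*}e^{Y_j}-\log\sum_{j=j_\epsilon}^{J_*}e^{Y_j}.\tag{4.2}
$$

As $m/L\to0$, this holds for all $x\in H$ with probability tending to one. We set $\mathcal H(x)=0$ if $z_{J_*}\notin\mathcal D$.

### 4.2 The sum over the hidden eigenvalues

Let $x,x'$ be two distinct uniformly chosen points of $X$, and fix real $\vartheta,\vartheta'$. For given intervals $I_{J_*},I'_{J_*}$, the function

$$
F=\exp\big[(\vartheta\mathcal H(x)+\vartheta'\mathcal H(x'))/\sqrt L\big]
$$

of the field is $O(L^{-1/2})$-tame. For regular $X$, each such interval $I$ with $z_{J_*}\in\mathcal D$ contains $(1+o(1))\,n\int_I\rho$ points. So we may average over deterministic intervals and apply Lemma 1.

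By (2.5), the Gaussian covariance of $Y_j$ and $Y_{j'}$ is $2\min(j,j')\log2+O(1)$. If the two intervals are at distance at least $1/L$, the cross covariances are $O(\log L)$. By (2.6) we may then replace the two sequences by independent Gaussian random walks, with relative error $o(1)$. Closer pairs contribute $o(1)$ by the Cauchy–Schwarz inequality.

Each logarithm in (4.2) is within $O(\log L)$ of the corresponding maximum. So the Laplace transform of $(\mathcal H(x),\mathcal H(x'))/\sqrt L$ converges to that of two independent copies of

$$
\sqrt2\,\Big(\max_{[0,1]}B-\max_{[\epsilon,1]}B\Big),
$$

where $B$ is a standard Brownian motion. The first two moments converge as well. The mean of the limit is $\frac2{\sqrt\pi}(1-\sqrt{1-\epsilon})$. Since $m\to\infty$, Chebyshev's inequality gives

$$
\frac1{\log(1/\eta)}\sum_{x\in H}\mathcal H(x)\longrightarrow\frac{2\lambda}{\sqrt\pi\,(1+\sqrt{1-\epsilon})}\qquad\text{in probability}.
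$$

For small $\epsilon$ this limit is below $1$. By (4.1) and (4.2), with probability tending to one $T$ lies in the set

$$
\{\tau:\ \nu_S[\tau-Cm\eta,\tau+Cm\eta]\ge\eta^{1-c}\}.
$$

This set is determined by $S$, and by Fubini's theorem its Lebesgue measure is $O(m\eta^c)$. Its $\nu_S$-measure thus tends to one in mean, while its $\nu$-measure tends to zero. Hence $\bar d_n\to1$. With (3.1) and monotonicity in $k$ we obtain our last result.

**Theorem 3.** *For Hermitian matrices with $V=gx^{2p}$ and $A^2=1/2p$, and for fixed $\lambda<\sqrt\pi$, we have $d_n(k)\to1$ whenever $n-k\le\lambda\sqrt{\log n}$.*

## 5 Conclusions

For Hermitian matrices with a monomial potential, the agreement of the $k$-point functions of the RTE and the canonical ensemble extends from fixed $k$ to almost the whole spectrum, and it holds in total variation. It breaks down when the number of omitted eigenvalues is $(\log n)^{1/2+o(1)}$. Neither bound in (1.1) depends on the degree of the potential.

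We have not determined $d_n(k)$ between the two ranges of (1.1). Theorem 1 and the entropy count suggest that the power of $\log\log n$ can be replaced by any diverging factor, and that $\sqrt\pi$ is the exact constant at which asymptotic singularity ends. We prove neither statement. General polynomial potentials and the other symmetry classes are not treated.

## Appendix A: Gaussian approximation *via* the loop equation

In this appendix we prove Lemma 1, starting with the exponential moments.

For an orthogonal polynomial ensemble with any weight, the commutator of $K$ with $1/(z-x)$ has rank at most two and norm at most $2/{\rm Im}\,z$. Hence ${\rm Var}\sum(z-x)^{-1}\le4/({\rm Im}\,z)^2$. Integrating vertically, the real and imaginary parts of $\zeta_X(z)-\zeta_X(z+in^2)$ have variance $O(L^2)$. This remains true under all their exponential tilts, which only change the weight. Their means are $O(L^3)$ by (F1), so their exponential moments are at most $e^{CL^3}$.

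Moreover $|\zeta_X(z+in^2)|\le C(n+T)/n^2$, and $|\zeta_X'|\le Cn^2$ on $\mathcal D$. Summing over a net of mesh $n^{-2}$ proves the first claim.

For the second claim, write $D\xi(x,x')=(\xi(x)-\xi(x'))/(x-x')$ and

$$
\mathcal K\xi(x)=2\int D\xi(x,x')\rho(x')\,dx'-V'(x)\xi(x).
$$

Integration by parts gives the loop equation

$$
E_N\Big[\Big(n\int\mathcal K\xi\,d\sigma_X+\iint D\xi\,d\sigma_Xd\sigma_X\Big)\Psi+\sum_i\xi(x_i)\partial_i\Psi\Big]=0\tag{A.1}
$$

for smooth $\Psi(X)$ of polynomial growth. The term of order $n^2$ vanishes by the equilibrium condition. For non-real $v$,

$$
\mathcal K\frac1{v-x}=\frac{V'(v)-V'(x)}{v-x}-\frac{\mathcal M(v)\sqrt{v^2-1}}{v-x}.
$$

Take the divided difference in $v$ over $z$ and the $2p-2$ zeros of $\mathcal M$. As $V'$ and $\mathcal M$ have the same leading coefficient, the function $\xi_z(x)=1/[\mathcal M(x)(z-x)]$ satisfies

$$
\mathcal K\xi_z(x)=1-\frac{\sqrt{z^2-1}}{z-x}=-\frac{\ell_x'(z)}{\phi(z)} .
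$$

Thus (A.1) becomes

$$
E_N[\zeta_X'(z)\Psi]=\frac{\phi(z)}nE_N\Big[\Psi\iint D\xi_z\,d\sigma_Xd\sigma_X+\sum_i\xi_z(x_i)\partial_i\Psi\Big].\tag{A.2}
$$

Let $z$ lie in $\mathcal D$ or vertically above it, and put $\eta={\rm Im}\,z$. Then $|\phi(z)|\le\min(\sqrt L,1/\eta)$. For regular $X$, integration by parts bounds the double integral by $L^C(\eta^{-1}+\eta^{-2})$. If $\Psi$ depends on $\zeta_X(z')$, with $z'$ or $\bar z'$ in $\mathcal D$, the corresponding derivative of $\Psi$ enters (A.2) with the coefficient

$$
-\frac{\phi(z)}n\sum_i\frac{\xi_z(x_i)}{z'-x_i}=-\phi(z)\int_{-1}^1\frac{\sqrt{1-x^2}\,dx}{2\pi(z-x)(z'-x)}+O\Big(\frac{L^C|\phi(z)|}{n\eta\eta_*}\Big).
$$

The main term equals $-\phi(z)\,uu'/(1-uu')=\partial_z[-\log(1-uu')]$.

Now integrate (A.2) vertically from $z$ to infinity. Let $Y$ be the vector of real arguments of $F$. Let $Y^g$ be an independent Gaussian counterpart, with covariance $C_{ab}$. We obtain

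$$
E_N[Y_a\Psi(Y)]=E_N\Big[e_a\Psi+\sum_b(C_{ab}+e_{ab})\partial_b\Psi\Big].
$$

The random errors $e_a,e_{ab}$ are $O(L^C/\Omega)$ for regular $X$, and $O(n^C)$ always. For $Y^t=\sqrt t\,Y+\sqrt{1-t}\,Y^g$ it follows that

$$
\frac d{dt}EF(Y^t)=\frac12E\Big[t^{-1/2}\sum_ae_a\,\partial_aF+\sum_{a,b}e_{ab}\,\partial_a\partial_bF\Big].
$$

Regular sets contribute at most $t^{-1/2}L^C\Omega^{-1}E|F(Y^t)|$. Tameness gives $|\log|F(Y)/F(0)||\le\kappa\|Y\|_\infty$. So, by the first claim, irregular sets contribute $O(t^{-1/2}|F(0)|e^{-cL^5})$, whereas $\mathbb E|F(Y^g)|\ge|F(0)|e^{-CL}$. Grönwall's inequality applied to $|F|$ gives $E|F(Y^t)|\le2\,\mathbb E|F(Y^g)|$. Integrating over $t$ proves the lemma. ∎

## Appendix B: The moments of $Q^0$ and $Q^1$

In this appendix we prove Lemma 2.

*The barrier.* Let $B_j$ be a random walk with centred Gaussian steps of variance $2$. We use the ballot estimates (see [21, section 3])

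$$
{\rm Prob}\big(B_j\le-2j^{1/4},\ 1\le j\le J\big)\ge\frac c{\sqrt J},\qquad {\rm Prob}\Big(\max_{1\le j\le J}B_j\le v\Big)\le\frac{C(1+|v|)}{\sqrt J}.
$$

Write $b(Y)$ for the barrier as a function of $(Y_j)$. These estimates imply

$$
\mathbb E\,b(B)\ge\frac c{\sqrt J},\qquad \mathbb E\Big(1+e^v\sum_{j=1}^Je^{B_j}\Big)^{-1}\le\frac{C(1+|v|)}{\sqrt{1+J}}.\tag{B.1}
$$

The function $b$ is holomorphic and bounded in the tube $\|{\rm Im}\,Y\|_\infty\le1$. Its translates within the tube are tame, and a shift of size $\varepsilon$ changes it by a factor $e^{O(\varepsilon)}$. The Gaussian shift formula

$$
\mathbb E[e^{\mathsf A}F(Y)]=\mathbb E[e^{\mathsf A}]\;\mathbb EF(Y+\langle Y,\mathsf A\rangle)\tag{B.2}
$$

extends by analyticity to complex $\mathsf A$, when $F$ is a product of barriers and the shift stays in the tube.

Put $v=\langle Y,\mathsf A_y\rangle$. Then ${\rm Re}\,v=O(1)$. Also ${\rm Im}\,v=O(\eta_0)$, because the singular part of the covariance is real on a vertical line. By (B.2), (2.5) and (2.6), $|\beta_y|=|\mathbb Eb(Y+v)|$ is comparable to $\mathbb E|b(Y+v)|$ and to $\mathbb Eb(B)$. In particular $|\beta_y|\ge cJ^{-1/2}$. Since $b^2\le b$, we also get

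$$
\mathbb E|q_y|^2\le C\sqrt J\;\mathbb E|\mathcal E(\mathsf A_y)|^2.\tag{B.3}
$$

*The two-point function.* Define

$$
\Phi(f;y,y')=(2|y-y'|)^{-2\iota}\;\mathcal E(\mathsf B)(f-\iota\ell_y-\iota\ell_{y'})\;q_y(f-\iota\ell_{y'})\;q'_{y'}(f-\iota\ell_y).
$$

By (2.3), the left side of (c) equals

$$
(4h_n/h_{n-1})^\iota\,n^{-2}\,E_{n+\iota}\sum_{y,y'\in X}\chi(y)\chi'(y')\,\Phi(\zeta_X;y,y').\tag{B.4}
$$

The regularity indicators are understood, and $y\ne y'$ if $\iota=1$. The prefactor is $1+O(1/n)$ by (F2). We first evaluate $\mathbb E\Phi$.

Put $\mathsf R=2{\rm Re}f(y+i0)$ and $\mathsf R'=2{\rm Re}f(y'+i0)$. By (2.4), $-\mathsf A(\ell_y)=\langle\mathsf A,\mathsf R\rangle$ for every functional $\mathsf A$, and $(2|y-y'|)^{-2}=e^{\langle\mathsf R,\mathsf R'\rangle}$. After (B.2), the exponential factors of $\Phi$ therefore give the exponential of the sum of the three mutual covariances of $\mathsf B$, $\mathsf A_y+\iota\mathsf R$ and $\mathsf A'_{y'}+\iota\mathsf R'$.

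Suppose $r>C_1$, and put $\varepsilon=1/r+\eta_0/\eta_1$. Lifting $\mathsf R,\mathsf R'$ to height $\eta_0$ shows that this exponential is $\mathbb E\Pi\,(1+O(\varepsilon))$. The remaining factor is

$$
\mathbb E\big[b(Y+v+O(\varepsilon))\,b(Y'+v'+O(\varepsilon))\big]\big/(\beta_y\beta'_{y'}).
$$

The shifts stay in the tube if $C_1$ is large. The cross covariances of $Y$ and $Y'$ are $O(1/r)$, so by (2.6) this factor is $1+O(\varepsilon)$. Thus $\mathbb E\Phi=\mathbb E\Pi\,(1+O(\varepsilon))$. The same computation with absolute values gives $\mathbb E|\Phi|\le C\,\mathbb E|\Pi|$.

Suppose $r\le C_1$, and let $j_0$ be the integer in $[0,J]$ nearest to $\log(1/r)$. We take absolute values. The shifts from (B.2) are then real and bounded. Subtracting $\ell_{y'}$ adds $2\min(j,j_0)+O(1)$ to $Y_j$. By (2.5) and (2.6), at the cost of a constant factor we may replace $Y,Y'$ by random walks $B,B'$ that agree up to time $j_0$ and have independent steps afterwards.

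Put $W=B_{j_0}+2\iota j_0$. The product of the two barriers is at most

$$
e^{-\iota(W+j_0^{1/4})}\Big(1+e^W\sum_{j>j_0}e^{B_j-B_{j_0}}\Big)^{-1}\Big(1+e^W\sum_{j>j_0}e^{B'_j-B'_{j_0}}\Big)^{-1}.
$$

Apply (B.1) given $W$. Use $\mathbb E[e^{-\iota W}(1+|W|)^2]\le C(1+j_0)e^{-\iota j_0}$ and $J/(1+J-j_0)\le1+j_0$. The result is

$$
\mathbb E|\Phi|\le C\,r^{-2\iota}(1+j_0)^2\,e^{-\iota(j_0+j_0^{1/4})}\;\mathbb E|\Pi|.\tag{B.5}
$$

This is at most $C\omega(r)\,\mathbb E|\Pi|$ if $\iota=0$ or $|y-y'|\ge\eta_*$.

*From sums to integrals.* Cut $I$ into equal pieces $I'$ of length comparable to $\sqrt\Omega/n$. Apply (F2), (F3) and Bernstein's inequality to $O(\Omega^{1/8})$ level sets of the real and imaginary parts of $\chi$. Outside a negligible event, all pieces satisfy

$$
\frac1n\sum_{y\in X\cap I'}\chi(y)=\int_{I'}\chi\rho+O(\Omega^{-1/8}|I'|),
$$

and likewise for $\chi'$.

For regular $X$ we have $|\zeta_X'|\le L^C/\eta_*$ on $\mathcal D$. By (2.6), the normalising constants have logarithmic derivative $O(1/\eta_*)$ in $y$. So $\Phi$ is constant on a pair of pieces up to a factor $1+O(L^C\Omega^{-1/2})$, provided that $\iota=0$ or the pieces are at least $\eta_*$ apart.

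For these pairs we replace the sum in (B.4) by an integral, and then $\zeta_X$ by $\gamma$ using Lemma 1. The total error is $O(\Omega^{-1/8}\iint\mathbb E|\Phi|)$, which is within the error stated in (c). On these pairs we put $\mathcal R=\mathbb E\Phi-\mathbb E\Pi$.

There remain the pairs with $\iota=1$ and $|y-y'|=O(\eta_*)$. There we put $\mathcal R=-\mathbb E\Pi$ and bound the contribution to (B.4) directly. Condition on all points but $y'$. Its density is proportional to $(y'-y)^2P^2_{X\setminus\{y,y'\}}(y')\,w(y')$, and $X\setminus\{y,y'\}$ is regular by the definition of $q$. By (2.1) we may replace the factor $(y-y')^{-2}$ in $|\Phi|$ by $n^2L^C$, after doubling the range of $|y-y'|$.

The preceding argument and (B.5) then bound this contribution by

$$
\Omega^3e^{-J^{1/4}}\,\eta_0|I|\,\sup\mathbb E|\Pi| .
$$

Since $J\ge(\log L)^9-1$, this too is within the stated error. This proves (c).

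Part (a) follows from (B.3) by the same passage from sums to integrals. By (2.2), the left side of (b) is $E_n\frac1n\sum_y\chi(y)\,q(X,y)\,\mathcal E(\mathsf B)(\zeta_X-\iota\ell_y)$. Since $\langle Y,\mathsf B\rangle=O(\eta_0)$, formula (B.2) shows that the Gaussian mean of $q_y(f)\,\mathcal E(\mathsf B)(f-\iota\ell_y)$ is $\mathbb E\Pi\,(1+O(\eta_0))$. The same passage proves (b). ∎
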